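\documentclass[runningheads]{llncs}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\BP}{\mathcal{U}}
\newcommand{\naf}{\mathit{not}\ }

\title{Answer Set Programming with Convex Generalized Atoms: A Short Proof of the Coincidence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Convex Generalized Atoms: A Short Proof of the Coincidence Theorem}
\authorrunning{}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Logic programs with aggregates and other generalized atoms have two
prominent answer set semantics: FLP, based on minimal models, and PSP,
based on least fixpoints. Alviano and Faber proved that the two coincide
on programs with atomic heads and convex bodies. In this paper we give a
two-paragraph proof of their theorem from the definitions. It obtains
both implications at once from the intersection argument of Knaster and
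Tarski, and it needs no iteration, no induction, no third semantics, and
no earlier theorem on answer sets. We also replace the
complexity-theoretic argument for the maximality of the convex class by
a direct, unconditional one: any non-convex body, together with facts
and rules of the form $a \leftarrow b$, separates the two semantics.
\end{abstract}

\section{Introduction}

Rule bodies in Answer Set Programming often contain generalized atoms,
such as aggregates or abstract constraints, whose truth depends on
several ordinary atoms at once. Two widely studied readings of such
programs are the FLP semantics of Faber, Leone, and Pfeifer \cite{flp}
and the PSP semantics, named after Pelov, Son, and Pontelli
\cite{pelov,pdb,sp}. They differ in general. Liu et al.\ \cite{lpst}
remarked that they agree on programs with convex atoms, a class
introduced by Liu and Truszczy\'nski \cite{lt}. Alviano and Faber
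\cite[Theorem~1]{af} proved this for all programs with atomic heads and
convex bodies. We call their result the \emph{coincidence theorem}.

We are aware of three proofs. The one in \cite{af} treats the two
implications separately. One is shown by iterating an operator and
arguing by induction on the stages. The other is imported from
\cite[Theorem~2]{sp}, where it is in turn derived by unfolding aggregates
into normal rules. The survey of Alviano, Faber, and Gebser
\cite[Section~3.3]{afg} closes a cycle of inclusions through a third
semantics, due to Marek and Remmel. The work closest to ours is that of
Vanbesien, Bruynooghe, and Denecker \cite{vbd}, who describe each
semantics by a ternary satisfaction relation. They show that the
relations for FLP and PSP agree on convex aggregates, again by way of
Marek and Remmel (Propositions~10 and~12), and they connect minimality
with least fixpoints by a characterization in terms of transfinite
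sequences (Propositions~3 and~4).

In this paper we show that the stages, the translation, and the third
semantics can all be dropped. Fix a candidate $M$, and let $L$ be the
intersection of all sets that are closed under the PSP operator for $M$.
If the bodies are convex, then each of the two definitions of answer set
says that $M=L$. The ingredients are not new. Our only use of convexity
is the observation that a convex body holds on an interval exactly when
it holds at both ends. This is the content of
\cite[Proposition~12]{vbd}, and its nontrivial half is used in
\cite{af}. The rest is the classical argument of Knaster and Tarski
\cite{tarski}, whose conclusion is a standard tool of approximation
fixpoint theory \cite{dmt}. Our contribution is to reduce the whole proof
to these two steps, both of which we carry out in full.

We then turn to the claim in \cite{af} that convexity cannot be relaxed,
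which is supported there by a complexity analysis and assumes that the
polynomial hierarchy does not collapse. We prove it directly and without
that assumption, for classes of programs that are specified by their
admissible bodies and allow conjunctions of atoms. Finally, although it
is no longer needed for this purpose, we include a short proof of the
$\Pi^P_2$-completeness result of \cite{af} for finite programs with
polynomial-time bodies, adapting a reduction of Denecker, Marek, and
Truszczy\'nski \cite{dmt}.

\section{Syntax and Semantics}

This section recalls the language of \cite{af}, the notion of convexity,
and the two semantics. It contains only definitions and examples.

\subsection{Syntax}

We fix a countable set $\BP$ of atoms and call its subsets
\emph{interpretations}. A \emph{structure} $S$ assigns true or false to
each interpretation $I$, and this value depends only on $I \cap D_S$,
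where the finite set $D_S \subseteq \BP$ is the \emph{domain} of $S$.
Propositional formulas, conjunctions of literals, and aggregates are
read as structures in the usual way. In particular, $\naf a$ is true in
$I$ when $a \notin I$, and the empty conjunction $\top$ is always true.

A \emph{rule} $r$ is an expression $H(r) \leftarrow B(r)$ whose head
$H(r)$ is an atom and whose body $B(r)$ is a structure. A \emph{program}
is a finite or infinite set of rules. For a set $\mathbf{S}$ of
structures, a program belongs to datalog$^{\mathbf{S}}$ if each of its
bodies is a conjunction of atoms or, up to a bijective renaming of
atoms, a member of $\mathbf{S}$.

\begin{example}\label{ex:program}
Let $S_1$ be the aggregate $\mathit{COUNT}(\{a,b\}) \neq 1$. The
following datalog$^{\{S_1\}}$ program is taken from \cite{af14}:
\[
P_1 = \{a \leftarrow S_1;\ \ b \leftarrow S_1;\ \ a \leftarrow b;\ \ b \leftarrow a\}.
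\]
\end{example}

\subsection{Semantics}

We write $I \models S$ if $S$ is true in $I$. An interpretation $I$ is a
\emph{model} of a program $P$ if $H(r) \in I$ for all $r \in P$ with
$I \models B(r)$. The words ``minimal'' and ``least'' refer to set
inclusion.

\begin{definition}[Convex Structures]
A structure $S$ is convex if $Y \models S$ whenever
$X \subseteq Y \subseteq Z$, $X \models S$, and $Z \models S$.
\end{definition}

\begin{definition}[FLP Answer Sets]
An interpretation $M$ is an FLP answer set of $P$ if it is a minimal
model of the reduct $P^M = \{r \in P \mid M \models B(r)\}$.
\end{definition}

\begin{definition}[PSP Answer Sets]\label{def:psp}
Write $(I,M) \models S$ if every $J$ with $I \subseteq J \subseteq M$
satisfies $J \models S$. An interpretation $M$ is a PSP answer set of
$P$ if it is the least fixpoint of the operator on interpretations given by
\[
K^P_M(I) = \{H(r) \mid r \in P,\ (I,M) \models B(r)\}.
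\]
\end{definition}

As in \cite{af}, the condition $(I,M) \models S$ holds vacuously when
$I \not\subseteq M$.

\begin{example}
The chain $\emptyset \subset \{a\} \subset \{a,b\}$ shows that $S_1$ is
not convex. Let $M = \{a,b\}$. Then $P_1^M = P_1$, and $M$ is the only
model of $P_1$ contained in $M$, so $M$ is an FLP answer set. It is not
a PSP answer set, because $K^{P_1}_M(\emptyset) = \emptyset$.
\end{example}

\begin{definition}[Cautious Reasoning]
Cautious reasoning under a semantics is the problem of deciding, for a
finite program $P$ and an atom $a$, whether every answer set of $P$
contains $a$.
\end{definition}

\section{Comparing the FLP and PSP Semantics}

We prove the coincidence theorem in Section~\ref{sec:convex}. In
Section~\ref{sec:nonconvex} we show that no non-convex structure can be
added to the language, and in Section~\ref{sec:complexity} we consider
the complexity of cautious reasoning.

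\subsection{In Tune: Convex Structures}\label{sec:convex}

The following statement is Theorem~1 of \cite{af}.

\begin{theorem}\label{thm:main}
If all bodies of a program $P$ are convex, then $P$ has the same FLP and
PSP answer sets.
\end{theorem}
\begin{proof}
Fix an interpretation $M$, put $K = K^P_M$, and call $I$ \emph{closed}
if $K(I) \subseteq I$. For $I \subseteq M$ and $r \in P$, convexity gives
\[
(I,M) \models B(r) \quad\Longleftrightarrow\quad
I \models B(r) \text{ and } M \models B(r).
\]
So a subset of $M$ is closed if and only if it is a model of $P^M$.
Hence $M$ is an FLP answer set if and only if it is a minimal closed set.

Let $L$ be the intersection of all closed sets ($\BP$ is one). The
operator $K$ is monotone, since enlarging $I$ leaves fewer sets between
$I$ and $M$. Thus $K(L) \subseteq K(I) \subseteq I$ for every closed
$I$, which gives $K(L) \subseteq L$. Applying $K$ to this inclusion
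shows that $K(L)$ is closed too, so $L \subseteq K(L)$. Therefore $L$ is
the only minimal closed set and, as all fixpoints are closed, also the
least fixpoint of $K$. Under either semantics, then, $M$ is an answer
set if and only if $M = L$.
\qed
\end{proof}

The proof does not use that $\BP$ is countable or that domains are
finite. It also applies unchanged to any monotone operator that agrees
with $K^P_M$ on the subsets of $M$, so nothing hinges on the vacuous
case of Definition~\ref{def:psp}.

\subsection{Out of Tune: Non-convex Structures}\label{sec:nonconvex}

The semantics disagree on $P_1$ because its loop forces a model to
contain both of $a$ and $b$ or neither. This hides the failure of $S_1$
at $\{a\}$ from the minimality test, but not from the operator. Such
loops occur in the examples of \cite{sp,af,af14}, and the idea of
building a gadget from an arbitrary non-convex structure appears in the
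hardness proof of \cite{af-lpnmr}. Combining the two gives a direct
separation.

\begin{theorem}\label{thm:separation}
For every non-convex structure $S$, some finite datalog$^{\{S\}}$
program has an FLP answer set but no PSP answer set.
\end{theorem}
\begin{proof}
Choose $X \subset Y \subset Z$ such that $S$ is true in $X$ and $Z$ and
false in $Y$. After intersecting with $D_S$, we may assume that these
sets are finite. Let $P$ consist of the rules
\[
x \leftarrow \top \ \ (x \in X), \qquad
a \leftarrow b \ \ (a,b \in Z \setminus X), \qquad
a \leftarrow S \ \ (a \in Z \setminus X).
\]
Among the subsets of $Z$, only $X$ and $Z$ satisfy the first two groups,
and $X$ violates the third. So $Z$ is the only model of $P$ contained in
$Z$. Since $P^Z = P$, it is an FLP answer set.

A PSP answer set $M$ equals $K^P_M(M) = \{H(r) \mid r \in P^M\}$. It is
thus a model of $P$ contained in $Z$, which forces $M = Z$. But
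$K^P_Z(X) = X$, because each body $b$ fails in $X$ and $S$ fails in $Y$.
Hence $Z$ is not the least fixpoint of $K^P_Z$.
\qed
\end{proof}

Conjunctions of atoms are convex, and renaming preserves convexity. The
two theorems therefore give an exact boundary.

\begin{corollary}\label{cor:boundary}
Let $\mathbf{S}$ be a set of structures. The FLP and PSP semantics agree
on all datalog$^{\mathbf{S}}$ programs if and only if every member of
$\mathbf{S}$ is convex.
\end{corollary}

\subsection{Coda: Complexity of Unrestricted Structures}\label{sec:complexity}

The next result is Theorem~2 of \cite{af} and goes back to Pelov
\cite{pelov}. Our reduction is a slightly trimmed form of the one given
for ultimate stable models in \cite{dmt}.\footnote{The reduction in the
arXiv version of \cite{af} needs a correction. For the false formula
$\exists y\,(y \wedge \neg y)$ it produces, up to repeated literals, the
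rules $y^T \leftarrow \naf y^F$; $y^F \leftarrow \naf y^T$;
$y^T \leftarrow \mathit{sat}$; $y^F \leftarrow \mathit{sat}$;
$\mathit{sat} \leftarrow y^T \vee y^F$; and
$w \leftarrow \naf \mathit{sat}$. Every model $M$ of this program $P$
contains $\mathit{sat}$, $y^T$, and $y^F$, so
$K^P_M(\emptyset) = \emptyset$. Thus $P$ has no PSP answer set, and $w$
is a cautious consequence although the formula is false.}

\begin{theorem}
For finite programs whose bodies are given with their domains and can be
evaluated in polynomial time, cautious reasoning under the PSP semantics
is in $\Pi^P_2$. It is $\Pi^P_2$-hard when the bodies are propositional
formulas.
\end{theorem}
\begin{proof}
To refute that $a$ is in all answer sets, guess a set $M$ of head atoms
with $a \notin M$ and compare it with the least fixpoint of $K^P_M$. By
monotonicity, this fixpoint is reached from $\emptyset$ within $|P|$
applications of the operator, each taking $|P|$ queries to a
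$\mathit{coNP}$ oracle. This proves membership.

For hardness, we reduce from the $\Pi^P_2$-complete problem
\cite{stockmeyer} of deciding the truth of
$\Psi = \forall X \exists Y\, E$, where $X$ and $Y$ are disjoint finite
sets of atoms and $E$ is a propositional formula over $X \cup Y$. With
fresh atoms $w$ and $x'$ for $x \in X$, let $P$ be
\[
x \leftarrow \naf x', \quad x' \leftarrow \naf x \ \ (x \in X), \qquad
y \leftarrow \neg E \ \ (y \in Y), \qquad
w \leftarrow E.
\]
Suppose $w \notin M$. Then $K^P_M(M) = M$ holds exactly if
$M \models \neg E$ and $M = G \cup Y$, where $G$ consists of exactly one
of $x,x'$ for each $x \in X$. For such an $M$ and any $I \subseteq M$,
the value $K^P_M(I)$ is $M$ if $(I,M) \models \neg E$, and $G$
otherwise. So $G$ is the only candidate for a fixpoint properly
contained in $M$, and it is such a fixpoint precisely when
$(G,M) \not\models \neg E$. Since a least fixpoint exists, the PSP
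answer sets without $w$ are exactly the sets $G \cup Y$ with
$(G, G \cup Y) \models \neg E$. This condition says that no assignment
to $Y$ satisfies $E$ when $X$ is assigned according to $G$. Hence all
PSP answer sets contain $w$ if and only if $\Psi$ is true.
\qed
\end{proof}

\section{Discussion}

The second paragraph of the proof of Theorem~\ref{thm:main} holds for
all programs. It shows that PSP, like FLP, is a minimality condition: $M$
must be minimal among the sets $I$ that contain the heads of all
applicable rules. The semantics differ only in when a rule counts as
applicable. FLP requires its body to hold at $I$ and at $M$, while PSP
requires it to hold on the whole interval between them. Convexity is
precisely the property that makes these two tests equal.

Corollary~\ref{cor:boundary} concerns classes of programs, and an
individual program with a non-convex body may still behave alike under
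both semantics. For example, $\{c\}$ is the only answer set of
$\{c \leftarrow S_1\}$ under either. The results of \cite{af} on bounded
domains and on efficient rewritings address a further question, which we
have not revisited. Like \cite{af}, we have considered only atomic
heads. With disjunctive heads a reduct can have several minimal models
below the candidate, and the intersection argument no longer applies.

\end{document}
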